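\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,enumitem}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,unicode]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ene}{\mathcal{E}_{\mathrm{ne}}}
\newcommand{\Eav}{\mathcal{E}_{\mathrm{av}}}
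\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\J}{\operatorname{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Stability of Krasnosel'ski\v{\i}-Mann Iterations under Nonsummable Errors:\\ the Critical Exponents $7/12$ and $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Inexact Krasnosel'ski\v{\i}-Mann iterations are known to inherit the weak or strong convergence of the exact ones when the errors are summable. We first show that summability can be replaced by deterministic cancellation conditions that do not involve the operator. For errors of size $k^{-p}$ with square-root cancellation, it suffices that $p>7/12$; for unrelaxed iterations of a nonexpansive operator, it suffices that $p>2/3$. We then prove that both exponents are optimal in every infinite-dimensional Hilbert space: below them there is a nonexpansive operator whose exact iterations all converge strongly and whose inexact iterations are all unbounded. In particular, these are the thresholds at which errors with random signs are almost surely tolerated by all operators simultaneously. Finally, we apply the results to generalized proximal point algorithms.
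\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47J25, 47H09, 65J15; Secondary 47H05, 42A05.

\noindent{\bfseries Keywords:} Krasnosel'ski\v{\i}-Mann iterations, stability, nonsummable errors, almost-orbits, generalized proximal point algorithms, weak convergence, strong convergence
}

\section{Introduction}

In what follows,
\[
\text{$\HH$ denotes a real Hilbert space},
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$, and $\NN:=\{0,1,2,\ldots\}$.

Take a nonexpansive operator $T:\HH\to\HH$ with a fixed point, a point $x_0\in\HH$, and errors $(e_k)_{k\in\NN}$ in $\HH$. We are concerned with two schemes.
\begin{enumerate}
\item The \emph{inexact Krasnosel'ski\v{\i}-Mann iterations} are
\begin{equation}\label{eq:KM}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_kTx_k+e_k.
\end{equation}
The choice $\lambda_k\equiv1$ gives the \emph{inexact Banach-Picard iteration}.
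\item Their \emph{non-stationary} version uses an approximation $T_k$ of $T$ at step $k$.
\end{enumerate}
Building on Br\'ezis and Lions \cite{BL} and Lemaire \cite{Lem}, Ouyang \cite[Theorems~3.2 and 4.7]{Ou} proved that these schemes inherit the weak or strong convergence of the exact iterations if $\sum_k\norm{e_k}<\infty$ and $\sum_k\lambda_k\norm{T_kx_k-Tx_k}<\infty$.

Summability is the standard hypothesis on deterministic errors \cite{BRZ,CP,LFP}, and the case $T=\Id$ shows that no weaker condition on the norms $\norm{e_k}$ alone will do. Results for nonsummable errors assume contractivity \cite[Theorem~2.2]{CP}, concern the residuals \cite{BCP}, or produce approximate solutions by regularization \cite{LMT}. Centered random errors can be treated by supermartingale arguments (see, e.g., \cite{CCP}), but then the exceptional null set depends on $T$, and nothing is learned about an individual error sequence. The closest result known to us is the pathwise reduction of Bravo and Cominetti \cite[Section~2.1]{BrCo}, which requires the summability of a moving average of the errors. It is effective when $\lambda_k\to0$; for constant $\lambda_k$ it is equivalent to $\sum_k\norm{e_k}<\infty$.

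\emph{Our aim is to find out how far cancellation among the errors can replace summability, for all nonexpansive operators at once.}

The main results are the following.
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{thm:main} obtains the stability conclusions of \cite[Theorem~3.2]{Ou}, for methods built from one operator, in the presence of additional nonsummable errors. These need only satisfy a bound on their exponential sums or, for the best exponents, also on their autocorrelations.
\item[\textbf{R2:}] Errors of size $k^{-p}$ with square-root cancellation are tolerated by \eqref{eq:KM} if $p>7/12$ and $\lambda_k\equiv\lambda\in\left]0,1\right[$, or if $p>2/3$ and $\lambda_k\equiv1$. Theorem~\ref{thm:KM} proves this and also covers variable relaxations and non-stationary iterations. By Theorem~\ref{thm:sharp}, neither exponent can be lowered.
\item[\textbf{R3:}] Theorem~\ref{thm:GPPA} gives the corresponding result for generalized proximal point algorithms with variable coefficients.
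\end{itemize}

Section~\ref{sec:aux} introduces the error classes and proves the key estimate. The general stability theorem is in Section~\ref{sec:stab}. Section~\ref{sec:KM} treats Krasnosel'ski\v{\i}-Mann iterations and the optimality of the exponents, Section~\ref{sec:GPPA} treats proximal point algorithms, and Section~\ref{sec:end} lists what remains open.

We close the introduction with notation. An \emph{interval} of indices is a finite set $I$ of consecutive integers; $|I|$ is its cardinality and $\one_I$ its indicator. For $\ell\in\NN$ we always write
\[
N:=2^\ell\quad\text{and}\quad B_\ell:=\{N,\ldots,2N-1\}.
\]
For finitely supported sequences on $\ZZ$, with $\phi$ real and $u$ real or $\HH$-valued, set $(Su)_i:=u_{i-1}$, $\nabla:=\Id-S$,
\[
(\phi*u)_i:=\sum_k\phi_ku_{i-k},\qquad(\phi\star u)_i:=\sum_k\phi_ku_{i+k},\qquad\widehat\phi(\theta):=\sum_k\phi_k\exp(\mathrm{i}k\theta).
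\]
The $\ell^q$ norm is $\norm{\cdot}_q$. By Parseval's identity, $\norm{\phi*u}_2$ and $\norm{\phi\star u}_2$ are at most $\sup_\theta|\widehat\phi(\theta)|\,\norm{u}_2$, and so is $\norm{u\star\phi}_2$ when $u$ is real. We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ independent of the running indices, in particular of $N$. Other terminology follows \cite{BC}; as in \cite{Ou}, $1$-averaged means nonexpansive.

\section{Auxiliary Results}\label{sec:aux}

Two classical results will be needed.

\begin{fact}[{\cite[Theorem~5.15 and Proposition~5.16]{BC}}]\label{fact:KM}
Let $\alpha\in\left]0,1\right]$, let $T:\HH\to\HH$ be $\alpha$-averaged with $\Fix T\ne\varnothing$, and let $\lambda_k\in[0,1/\alpha]$ satisfy $\sum_k\lambda_k(1-\alpha\lambda_k)=\infty$. If $e_k\equiv0$, then the sequence \eqref{eq:KM} converges weakly to a point of $\Fix T$.
\end{fact}

\begin{fact}[Kirszbraun-Valentine \cite{Val}]\label{fact:ext}
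A nonexpansive map from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.
\end{fact}

\subsection{Error sequences with cancellation}

\begin{definition}
Let $p>0$. A real sequence $(\varepsilon_k)_{k\in\NN}$ satisfies $(\mathrm L_p)$, respectively $(\mathrm Q_p)$, with constant $C$ if
\begin{align}
\Big|\sum_{k\in I}\varepsilon_k\exp(\mathrm{i}k\theta)\Big|&\le CN^{-p}\sqrt{|I|},\tag{$\mathrm L_p$}\\
\Big|\sum_{k\in I,\ l\in I',\ l-k\in J}\varepsilon_k\varepsilon_l\Big|&\le C^2N^{-2p}\sqrt{|I||J|},\tag{$\mathrm Q_p$}
\end{align}
for all $\ell\in\NN$, all $\theta\in\RR$, and all intervals $I,I'\subseteq B_\ell$ and $J\subseteq\ZZ\smallsetminus\{0\}$.
\end{definition}

Thus $|\varepsilon_k|\lesssim k^{-p}$, and the linear and quadratic sums exhibit \emph{square-root cancellation}.

\begin{definition}\label{def:E}
Consider sequences $e_k=\sum_{s\in\NN}\varepsilon^s_kv_s$ in $\HH$, where $\sum_s\norm{v_s}<\infty$ and all the real sequences $\varepsilon=\varepsilon^s$ satisfy the same one of the following conditions, with constants independent of $s$.
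\begin{itemize}
\item[(E1)] There are positive numbers $\sigma_\ell,\Phi_\ell$ with $\sum_\ell\sqrt{2^\ell\sigma_\ell\Phi_\ell}<\infty$ such that $|\varepsilon_k|\le\sigma_\ell$ on $B_\ell$ and $|\sum_{k\in I}\varepsilon_k\exp(\mathrm{i}k\theta)|\le\Phi_\ell$ for all $\theta$ and all intervals $I\subseteq B_\ell$.
\item[(E2)] $(\mathrm L_p)$ and $(\mathrm Q_p)$ hold with $p>2/3$.
\item[(E3)] $(\mathrm L_p)$ holds with $p>5/8$.
\item[(E4)] $(\mathrm L_p)$ and $(\mathrm Q_p)$ hold with $p>7/12$.
\end{itemize}
The class of all these sequences is $\Eav$. Those given by (E1) or (E2) form the subclass $\Ene$.
\end{definition}

For errors in a finite-dimensional subspace, these are simply conditions on the coordinates. Both classes contain $0$. Their members are square summable; under (E1), this follows from $\sum_{k\in B_\ell}\varepsilon_k^2\le\min\{\Phi_\ell,\sqrt N\sigma_\ell\}^2\le N\sigma_\ell\Phi_\ell$. They need not be summable.

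\begin{example}
The following assertions result from summation by parts on each $B_\ell$.
\begin{enumerate}
\item If $(s_k)$ is bounded and $\sup_\theta|\sum_{k<n}s_k\exp(\mathrm{i}k\theta)|\lesssim n^a$, then $s_kk^{-p}$ satisfies (E1) for $p>(1+a)/2$.
\item If $s_k$ is the M\"obius function, then $s_k/k$ satisfies (E1), since Davenport's estimate \cite{Dav} bounds the same supremum by a multiple of $n(\log n)^{-3}$.
\item The Rudin-Shapiro signs $s_k$ have exponential sums $\lesssim\sqrt{|I|}$ on dyadic intervals $I$ \cite{Ru}, hence on all intervals. So $s_kk^{-p}$ satisfies (E3) for $p>5/8$.
\end{enumerate}
\end{example}

Random sequences satisfy both cancellation conditions, by a standard argument in the spirit of \cite{SZ}.

\begin{lemma}\label{lem:random}
Let $(\varepsilon_k)_{k\in\NN}$ be independent centered random variables with $\sup_{k\ge1}k^p\norm{\varepsilon_k}_{L^q}<\infty$ for every $q\in\left[2,\infty\right[$. Then, almost surely, $(\mathrm L_{p'})$ and $(\mathrm Q_{p'})$ hold for every $p'\in\left]0,p\right[$.
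\end{lemma}

\begin{proof}
Martingale differences satisfy $\norm{\sum_kd_k}_{L^q}\le C_q(\sum_k\norm{d_k}_{L^q}^2)^{1/2}$ by Burkholder's inequality \cite{Bu}. Apply this once to the sum in $(\mathrm L_p)$, and twice to the sum in $(\mathrm Q_p)$, which has at most $|I||J|$ terms, grouped by their larger index. The $L^q$ norms are $\lesssim N^{-p}\sqrt{|I|}$ and $\lesssim N^{-2p}\sqrt{|I||J|}$. So, for $\delta>0$, each sum exceeds $N^\delta$ times its bound with probability $\lesssim N^{-q\delta}$. It is enough to consider $J\subseteq[-N,N]$ and $\theta\in2\pi N^{-2}\ZZ$, because rounding $\theta$ changes a sum by at most $4\pi\max_{k\in I}|\varepsilon_k|$. This leaves $\lesssim N^6$ sums for each $\ell$. Take $q>6/\delta$, apply the Borel-Cantelli lemma, and let $\delta\to0$ along a sequence.
\end{proof}

The next lemma serves both the stability theorem and the counterexample.

\begin{lemma}\label{lem:filter}
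Let $\varepsilon$ satisfy $(\mathrm L_p)$ with constant $C$, let $W\subseteq B_\ell$ be an interval, and set $\sigma:=CN^{-p}$ and $\bar\varepsilon:=\varepsilon\one_W$. Let $\psi:\ZZ\to\RR$ have at most $L$ nonzero terms, and set $\phi:=\psi*\bar\varepsilon$. Then:
\begin{enumerate}
\item\label{filter:i} $\norm{\phi}_\infty\le\sigma\sqrt L\,\norm{\nabla\psi}_1$.
\item\label{filter:ii} If $(\mathrm Q_p)$ also holds with constant $C$, then for every interval $I$ and every $m\in\ZZ$,
\[
\Big|\sum_{k\in I}\phi_k\phi_{k+m}-\sum_r\psi_r\psi_{r+m}\sum_{k\in I}\bar\varepsilon_{k-r}^{\,2}\Big|\le2\sigma^2\norm{\psi}_1\norm{\nabla\psi}_1\sqrt{L|I|}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On a maximal interval $[a,b]$ of its support, $\psi=\sum_{r=a}^b(\nabla\psi)_r\one_{[r,b]}$. Hence $\psi=\sum_Jb_J\one_J$, with intervals $|J|\le L$ and $\sum_J|b_J|\le\norm{\nabla\psi}_1$. Now \ref{filter:i} follows from $(\mathrm L_p)$ with $\theta=0$. For \ref{filter:ii}, write
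\[
\sum_{k\in I}\phi_k\phi_{k+m}=\sum_{r,J}\psi_rb_J\sum_{k\in I-r}\ \sum_{l-k\in m+r-J}\bar\varepsilon_k\bar\varepsilon_l.
\]
The terms with $l=k$ add up to the expression subtracted in \ref{filter:ii}. Removing $0$ from $m+r-J$ leaves at most two intervals, and $(\mathrm Q_p)$ applies to each.
\end{proof}

\subsection{Correlation between errors and iterates}

Along an orbit of a nonexpansive operator, $\norm{x_{k+m}-x_k}$ decreases in $k$ for every $m$. This is a classical tool of nonlinear ergodic theory \cite{BB,DR}. We use it to show that a large correlation between the orbit and a test sequence persists under shifts, and then average over shifts, as in van der Corput's inequality. For a finitely supported real sequence $\phi$ and an integer $n\ge1$, set
\[
\Gamma_n(\phi):=\sum_{m\in\ZZ}\ \max_{I\text{ interval},\ |I|\le n}\Big|\sum_{k\in I}\phi_k\phi_{k+m}\Big|.
\]

\begin{lemma}\label{lem:key}
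Let $u,f:\ZZ\to\HH$ and $r:\ZZ\to\RR_+$ be finitely supported, and suppose that
\begin{equation}\label{eq:pair}
(\forall j,k\in\ZZ)\quad\norm{u_j-u_k}^2\le\norm{u_{j-1}-u_{k-1}}^2+2\innp{f_j-f_k,u_j-u_k}+r_j+r_k.
\end{equation}
Set $K:=\max_i|\sum_k\innp{f_k,u_{k+i}}|$. Then, for all $\phi$ and $n$ as above, $Y:=\norm{\phi\star u}_\infty$ satisfies
\[
Y^2\le\frac1n\norm{\phi\star u}_2^2+(2\norm{r}_1+6K)\,\Gamma_n(\phi)+2Y\sqrt n\,\norm{\phi\star f}_2.
\]
\end{lemma}

\begin{proof}
Define
\[
Q_{j,k}:=\innp{u_j,u_k}-\innp{u_{j-1},u_{k-1}}-\innp{f_j,u_k}-\innp{u_j,f_k}\quad\text{and}\quad q_k:=r_k-Q_{k,k}.
\]
Then \eqref{eq:pair} says that $2Q_{j,k}+q_j+q_k\ge0$. Taking $j$ far from the supports gives $q_k\ge0$, and therefore $|Q_{j,k}|\le Q_{j,k}+q_j+q_k$. By telescoping, $|\sum_kQ_{k,k+m}|\le2K$ for every $m$; in particular $\sum_kq_k\le\norm{r}_1+2K$. Hence
\begin{equation}\label{eq:BV}
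(\forall m\in\ZZ)\quad\sum_k|Q_{k,k+m}|\le2\norm{r}_1+6K.
\end{equation}
Put $U:=\phi\star u$. Expanding the squares,
\[
\norm{U_i}^2-\norm{U_{i-1}}^2=\sum_m\sum_kQ_{k,k+m}\,\phi_{k-i}\phi_{k-i+m}+2\innp{(\phi\star f)_i,U_i}.
\]
Sum over $i$ in an interval of length at most $n$, and use \eqref{eq:BV} and the Cauchy-Schwarz inequality. For $|i-i'|\le n$ we get
\[
\big|\norm{U_i}^2-\norm{U_{i'}}^2\big|\le(2\norm{r}_1+6K)\,\Gamma_n(\phi)+2Y\sqrt n\,\norm{\phi\star f}_2.
\]
Choose $i'$ with $\norm{U_{i'}}=Y$ and average over $i'\le i<i'+n$.
\end{proof}

\begin{proposition}\label{prop:pairing}
Let $(e_k)_{k\in\NN}\in\Eav$. There is a summable sequence $(\delta_\ell)_{\ell\in\NN}$ in $\RR_+$ with the following property. Let $I\subseteq B_\ell$ be an interval, let $M\ge1$, and let \eqref{eq:pair} hold with $f=e\one_I$ or $f=0$. Suppose that $u$ has at most $2N$ nonzero terms, that $\norm{u}_\infty\le M$ and $\norm{r}_1\le M^2$, and that either $e\in\Ene$ or $\norm{\nabla u}_2\le M$. Then
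\[
\Big|\sum_{k\in I}\innp{e_k,u_k}\Big|\le\delta_\ell M.
\]
\end{proposition}

\begin{proof}
Fix a representation as in Definition~\ref{def:E}, of type (E1) or (E2) if $e\in\Ene$, scaled so that $\sum_s\norm{v_s}\le1$. The finite number
\[
P:=\sup_s\norm{(\varepsilon^s\one_I)\star u}_\infty
\]
bounds both the sum to be estimated and the number $K$ of Lemma~\ref{lem:key}. Put $(\sigma,\Phi):=(\sigma_\ell,\Phi_\ell)$ under (E1), and $\sigma:=CN^{-p}$, $\Phi:=\sigma\sqrt N$ otherwise. Note that $\norm{\phi\star f}_2\le\Phi\norm{\phi}_2$ for every $\phi$.

We shall split each $\bar\varepsilon:=\varepsilon^s\one_I$ into at most $L:=\ell+1$ pieces $\phi$, and choose for each piece an integer $n$ such that
\begin{equation}\label{eq:three}
\frac{\norm{\phi\star u}_2^2}{nM^2}\le\eta_\ell^2,\qquad\Gamma_n(\phi)\le\eta_\ell^2,\qquad\sqrt n\,\Phi\norm{\phi}_2\le\eta_\ell^2,
\end{equation}
where $\eta_\ell$ depends only on $\ell$ and $e$. Under (E1) and (E2) there is only one piece, and we take $L:=1$ instead. Given \eqref{eq:three}, Lemma~\ref{lem:key} yields $Y^2\le\eta_\ell^2(3M^2+6P+2Y)$, so $Y\le2\eta_\ell^2+\eta_\ell\sqrt{3M^2+6P}$. Adding the pieces, $P\le2L\eta_\ell^2+L\eta_\ell\sqrt{3M^2+6P}$, whence
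\[
P\le(4L\eta_\ell+10L^2\eta_\ell^2)M.
\]
It therefore suffices to achieve \eqref{eq:three} with $\sum_\ell L\eta_\ell<\infty$.

\emph{Case~1}: (E1) or (E2) holds. Take $\phi=\bar\varepsilon$. Then $\norm{\phi\star u}_2^2\le2N\Phi^2M^2$ and $\norm{\phi}_2\le\sigma\sqrt N$.

Under (E1) we may decrease $\sigma$ and $\Phi$ so that $\sigma\le\Phi\le N\sigma$. Since $\Gamma_n(\phi)\le2Nn\sigma^2$, the choice $n=\lceil\Phi/\sigma\rceil\le N$ gives \eqref{eq:three} with $\eta_\ell^2=4N\sigma\Phi$.

Under (E2), $\Gamma_n(\phi)\le\sigma^2(n+2N\sqrt n)$, and $n=\lceil N^{2/3}\rceil$ gives \eqref{eq:three} with $\eta_\ell\lesssim N^{2/3-p}$.

\emph{Case~2}: (E3) or (E4) holds and $\norm{\nabla u}_2\le M$. Let $\tau$ run over the powers of two from $1$ to $\tau_*:=2^{\lceil\ell/2\rceil}$, and set
\[
\psi^\tau:=\frac1{2\tau}\big(\one_{[0,\tau[}-\one_{[\tau,2\tau[}\big)\quad(\tau<\tau_*),\qquad\psi^{\tau_*}:=\frac1{\tau_*}\one_{[0,\tau_*[}.
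\]
These add up to $\one_{\{0\}}$, so the pieces $\phi=\psi^\tau*\bar\varepsilon$ add up to $\bar\varepsilon$. We have $\norm{\psi^\tau}_1=1$, $\norm{\psi^\tau}_2\le\tau^{-1/2}$, and $\norm{\nabla\psi^\tau}_1=2/\tau$. Moreover $\norm{\psi^\tau\star u}_2\le2\tau M$: for $\tau<\tau_*$ the norm is at most $\frac12\norm{u-S^{-\tau}u}_2\le\frac\tau2\norm{\nabla u}_2$, and for $\tau=\tau_*$ it is at most $\norm{u}_2\le\sqrt{2N}M$. As $\phi\star u=\bar\varepsilon\star(\psi^\tau\star u)$, we obtain
\[
\frac{\norm{\phi\star u}_2^2}{nM^2}\le\frac{4\sigma^2N\tau^2}{n}\qquad\text{and}\qquad\sqrt n\,\Phi\norm{\phi}_2\le\sigma^2N\sqrt{n/\tau}.
\]
Only $\lesssim N$ values of $m$ contribute to $\Gamma_n(\phi)$.

Under (E3), Lemma~\ref{lem:filter}\ref{filter:i} gives $\Gamma_n(\phi)\lesssim\sigma^2Nn/\tau$. With $n=\lceil\tau^{3/2}\rceil$, the three quantities in \eqref{eq:three} are $\lesssim\sigma^2N\tau^{1/2}$. Since $\tau\lesssim\sqrt N$, we can take $\eta_\ell\lesssim N^{5/8-p}$.

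Under (E4), Lemma~\ref{lem:filter}\ref{filter:ii} gives $\Gamma_n(\phi)\lesssim\sigma^2(n+N\sqrt{n/\tau})$. With $n=\lceil\tau^{5/3}\rceil\lesssim N$, the three quantities are $\lesssim\sigma^2N\tau^{1/3}$, and we can take $\eta_\ell\lesssim N^{7/12-p}$.
\end{proof}

\section{Convergence of Perturbed and Approximate Methods}\label{sec:stab}

In this section, $G_k:\HH\to\HH$ $(k\in\NN)$ are nonexpansive operators with a common fixed point that satisfy one of two assumptions.
\begin{itemize}
\item[(A1)] $G_k$ does not depend on $k$. In this case we put $\gamma_k\equiv1$.
\item[(A2)] $G_k=\Id-\gamma_kV_k$ with $\gamma_k\in\left]0,1\right]$ and $\sum_k\gamma_k=\infty$, and there is a bounded sequence $(\beta_k)_{k\in\NN}$ such that $\kappa:=\inf_k(\beta_k-\gamma_k/2)>0$ and
\begin{equation}\label{eq:mono}
(\forall j,k\in\NN)(\forall x,y\in\HH)\quad\innp{(x-\beta_jV_jx)-(y-\beta_kV_ky),\,V_jx-V_ky}\ge0.
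\end{equation}
\end{itemize}
Assumption (A2) covers relaxed steps of one averaged operator and relaxed resolvents of one monotone operator. For variable steps, the errors are grouped according to the elapsed time. Set
\[
t_k:=\sum_{j<k}\gamma_j,\quad P_n:=\{k\in\NN:n\le t_k<n+1\},\quad E_n:=\sum_{k\in P_n}e_k,\quad\omega_n:=\max_{I\subseteq P_n\text{ interval}}\Big\|\sum_{k\in I}e_k\Big\|.
\]

\begin{definition}
The sequence $(e_k)_{k\in\NN}$ is \emph{admissible for} $(\gamma_k)_{k\in\NN}$ if $(E_n)_{n\in\NN}\in\Eav$ and $\sum_n\omega_n^2<\infty$.
\end{definition}

For $\gamma_k\equiv1$, this just means that $(e_k)_{k\in\NN}\in\Eav$. The next lemma reduces variable steps to unit steps, using the time interpolation familiar from stochastic approximation \cite{KC}.

\begin{lemma}\label{lem:sample}
Suppose that $0\in\bigcap_k\Fix G_k$, and let $x_{k+1}=G_kx_k+d_k$. Let $(\rho_n)_{n\in\NN}$ be square summable, with $\norm{\sum_{k\in I}d_k}\le\rho_n$ for every interval $I$ contained in $P_{n-1}$ or in $P_n$. One can associate with $(x_k)_{k\in\NN}$ points $X_n,Y_n\in\HH$ and numbers $r_n\ge0$ such that $X_0=x_0$, $X_{n+1}=Y_n+\sum_{k\in P_n}d_k$, and the following hold for all $m,n\in\NN$. The constants $c,C>0$ depend only on $(\beta_k)$ and $(\gamma_k)$.
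\begin{enumerate}
\item\label{s:i} $\norm{Y_n-Y_m}^2\le\norm{X_n-X_m}^2+r_n+r_m$ and $\norm{Y_n}^2\le\norm{X_n}^2+r_n$.
\item\label{s:ii} $\sum_{j<n}(\norm{Y_j}^2-\norm{X_j}^2+cr_j)\le C\sum_j\rho_j^2$.
\item\label{s:iii} $\norm{x_k-X_n}^2\le r_n$ for $k\in P_n$. Under {\rm(A2)}, also $\norm{Y_n-X_n}^2\le r_n$.
\item\label{s:iv} Let $n_0\in\NN$, and generate $(\tilde x_k)_{k\in\NN}$ from $x_0$ with $d_k$ replaced by $0$ whenever $t_k\ge n_0$. The associated points satisfy $\sum_{j<n}(\norm{Y_j-\tilde Y_j}^2-\norm{X_j-\tilde X_j}^2)\le C\sum_{j\ge n_0}\rho_j^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (A1), take $X_n=x_n$, $Y_n=G_nx_n$, and $r_n=0$. Assume (A2). For $t\in\left[t_k,t_{k+1}\right[\cap\left[n,n+1\right[$, define
\[
g(t):=V_kx_k,\quad y(t):=x_k-\beta_kV_kx_k,\quad b(t):=\beta_k-(t-t_k),\quad z(t):=x_0-\int_0^tg+\sum_{j:\,t_j<n}d_j.
\]
Here $k\in P_{n-1}\cup P_n$ because $\gamma_k\le1$. Since $x_k=x_0-\int_0^{t_k}g+\sum_{j<k}d_j$, we have
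\begin{equation}\label{eq:z}
z(t)=y(t)+b(t)g(t)+w(t)\quad\text{with}\quad\norm{w(t)}\le\rho_n.
\end{equation}
The function $b$ is bounded. By \eqref{eq:mono} and $V_k0=0$,
\begin{equation}\label{eq:mono2}
\innp{y(t)-y(t'),g(t)-g(t')}\ge0\quad\text{and}\quad\innp{y(t),g(t)}\ge0.
\end{equation}
Set $X_n:=z(n)$, $Y_n:=X_n-\int_n^{n+1}g$, and $r_n:=C_1(\int_n^{n+1}\norm{g}^2+\rho_n^2)$, with a large constant $C_1\ge2$.

\ref{s:i}: By \eqref{eq:z} and \eqref{eq:mono2}, for almost every $s\in\left]0,1\right[$,
\begin{align*}
\frac{d}{ds}\norm{z(n+s)-z(m+s)}^2&=-2\innp{g(n+s)-g(m+s),z(n+s)-z(m+s)}\\
&\lesssim\norm{g(n+s)}^2+\norm{g(m+s)}^2+\rho_n^2+\rho_m^2.
\end{align*}
Integrate over $s$. The second inequality is proved in the same way.

\ref{s:ii}: On $\left[j,j+1\right[$ we have $-2\innp{g,z}\le(\kappa-2b)\norm{g}^2+\rho_j^2/\kappa$. On every interval $\left[t_k,t\right[$ with $t\le t_{k+1}$, the function $g$ is constant and the mean of $b$ is at least $\kappa$. Hence $\int_0^nb\norm{g}^2\ge\kappa\int_0^n\norm{g}^2$, and
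\[
\sum_{j<n}(\norm{Y_j}^2-\norm{X_j}^2)=-2\int_0^n\innp{g,z}\le-\kappa\int_0^n\norm{g}^2+\frac1\kappa\sum_j\rho_j^2.
\]

\ref{s:iii}: Both norms are at most $\int_n^{n+1}\norm{g}+\rho_n$.

\ref{s:iv}: Repeat the proof of \ref{s:ii} for $z-\tilde z=(y-\tilde y)+b(g-\tilde g)+(w-\tilde w)$. Indeed, $\innp{y-\tilde y,g-\tilde g}\ge0$ by \eqref{eq:mono}, $\norm{w-\tilde w}\le2\rho_j$ on $\left[j,j+1\right[$, and $g=\tilde g$ on $\left[0,n_0\right[$.
\end{proof}

We come to the main theorem. As in \cite{Lem,Ou}, the sequences $(\xi_k(i))_{k\in\NN}$ below are called the \emph{translated basic methods}.

\begin{theorem}\label{thm:main}
Suppose that {\rm(A1)} holds and $(e_k)_{k\in\NN}\in\Ene$, or that {\rm(A2)} holds and $(e_k)_{k\in\NN}$ is admissible for $(\gamma_k)_{k\in\NN}$. Let $F_k:\HH\to\HH$, $a_k\in\HH$, and $x_0\in\HH$. Define
\begin{align*}
(\forall k\in\NN)\quad&x_{k+1}=F_kx_k+a_k+e_k;\\
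(\forall i,k\in\NN)\quad&\xi_{k+1}(i)=G_{k+i}\xi_k(i)\ \text{ and }\ \xi_0(i)=x_i.
\end{align*}
Assume that $\sum_k\norm{a_k}<\infty$ and $\sum_k\norm{F_kx_k-G_kx_k}<\infty$. Then:
\begin{enumerate}
\item\label{m:i} $(x_k)_{k\in\NN}$ is bounded, and $D_i:=\sup_k\norm{x_{i+k}-\xi_k(i)}\to0$ as $i\to\infty$.
\item\label{m:ii} If each $(\xi_k(i))_{k\in\NN}$ has a weak limit $\xi(i)$, then $(\xi(i))_{i\in\NN}$ has a strong limit $\bar\xi$, and $x_k\rightharpoonup\bar\xi$.
\item\label{m:iii} If each $(\xi_k(i))_{k\in\NN}$ converges strongly, then $x_k\to\bar\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{m:i}: After a translation, $0$ is a common fixed point. Absorbing $F_kx_k-G_kx_k$ into $a_k$, we may assume that $F_k=G_k$. Put $A_n:=\sum_{k\in P_n}\norm{a_k}$ and $A_{-1}:=\omega_{-1}:=0$, and apply Lemma~\ref{lem:sample} with $d_k=a_k+e_k$ and $\rho_n=\omega_{n-1}+\omega_n+A_{n-1}+A_n$. We shall repeatedly use
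\begin{equation}\label{eq:elem}
(\forall y,d\in\HH)\quad\norm{y+d}^2\le\norm{y}^2+2\innp{d,y+d}.
\end{equation}
Define $M_n\ge1$ by $M_n^2:=1+\max_{j\le n}\norm{X_j}^2+\sum_{j<n}r_j$. Let $(\delta_\ell)$ be the sequence that Proposition~\ref{prop:pairing} provides for $(E_n)$. We claim that
\begin{equation}\label{eq:claim}
\Big|\sum_{j\in I}\innp{E_j,X_{j+1}}\Big|\lesssim\delta_\ell M_n\quad\text{for every interval }I\subseteq B_\ell\cap\left[0,n\right[.
\end{equation}
Write $I=\left[j_0,j_1\right[$. Let $f:=E\one_I$, and let $u_j:=X_{j+1}$ for $j_0-1\le j<j_1$ and $u_j:=0$ otherwise. Set
\[
r'_j:=\begin{cases}r_j+4M_nA_j,&j\in I,\\4M_n^2+4M_n\sup_m\norm{E_m},&j\in\{j_0-1,j_1\},\\0,&\text{otherwise}.\end{cases}
\]
Then $(u,f,r')$ satisfies \eqref{eq:pair}. This is immediate if one of the two indices is $j_0-1$ or $j_1$, and follows from Lemma~\ref{lem:sample}\ref{s:i} and \eqref{eq:elem} otherwise. Clearly $\norm{u}_\infty\le M_n$ and $\norm{r'}_1\lesssim M_n^2$. Under (A2), Lemma~\ref{lem:sample}\ref{s:iii} also gives
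\[
\norm{\nabla u}_2^2\le2M_n^2+3\sum_{j\in I}(r_j+\omega_j^2+A_j^2)\lesssim M_n^2.
\]
So Proposition~\ref{prop:pairing}, with $M$ a fixed multiple of $M_n$, proves \eqref{eq:claim}.

For $m\le n$, Lemma~\ref{lem:sample}\ref{s:ii}, \eqref{eq:elem}, and \eqref{eq:claim} now give
\[
\norm{X_m}^2+c\sum_{j<m}r_j\le\norm{x_0}^2+C\sum_j\rho_j^2+2M_n\sum_jA_j+2\sum_{j<m}\innp{E_j,X_{j+1}}\lesssim M_n.
\]
Thus $M_n^2\lesssim M_n$, and $(M_n)$ is bounded. In particular $r_n\to0$, and $(x_k)$ is bounded by Lemma~\ref{lem:sample}\ref{s:iii}.

Next take $n_0=2^{\ell_0}$ and the sequence $(\tilde x_k)$ of Lemma~\ref{lem:sample}\ref{s:iv}. The preceding argument applies to it, with $f=0$ on the blocks $B_\ell$ with $\ell\ge\ell_0$. Hence $\tilde r_n\to0$, $\norm{\tilde X_n}\lesssim1$, and $|\sum_{j\in I}\innp{E_j,\tilde X_{j+1}}|\lesssim\delta_\ell$ for all intervals $I\subseteq B_\ell$, with constants independent of $\ell_0$. By Lemma~\ref{lem:sample}\ref{s:iv} and \eqref{eq:elem},
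\begin{align*}
\norm{X_n-\tilde X_n}^2&\le C\sum_{j\ge n_0}\rho_j^2+2\sum_{n_0\le j<n}\Big\langle\sum_{k\in P_j}d_k,\,X_{j+1}-\tilde X_{j+1}\Big\rangle\\
&\lesssim\sum_{j\ge n_0}(\rho_j^2+A_j)+\sum_{\ell\ge\ell_0}\delta_\ell.
\end{align*}
In view of Lemma~\ref{lem:sample}\ref{s:iii}, $\limsup_k\norm{x_k-\tilde x_k}$ therefore tends to $0$ as $\ell_0\to\infty$. If $t_i\ge n_0$, nonexpansiveness gives $\norm{\xi_k(i)-\tilde x_{i+k}}\le\norm{x_i-\tilde x_i}$ for all $k$. Consequently $\limsup_iD_i\le2\limsup_k\norm{x_k-\tilde x_k}$, and $D_i\to0$.

\ref{m:ii}\&\ref{m:iii}: By \ref{m:i}, $(x_k)$ is an almost-orbit in the sense of \cite{MK,AP}, and we finish as in those papers. Weak lower semicontinuity of the norm gives $\norm{\xi(i)-\xi(j)}\le D_i+D_j$, so $\xi(i)\to\bar\xi$ for some $\bar\xi$. For every unit vector $y$ and every $i$,
\[
\limsup_k|\innp{x_k-\bar\xi,y}|\le D_i+\norm{\xi(i)-\bar\xi}.
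\]
Under the hypothesis of \ref{m:iii}, the same bound holds for $\limsup_k\norm{x_k-\bar\xi}$. Let $i\to\infty$.
\end{proof}

\begin{remark}
For $e_k\equiv0$, assertions \ref{m:ii} and \ref{m:iii} are those of \cite[Theorem~3.2]{Ou}, where $(G_k)$ may be any sequence of nonexpansive operators. The two structural restrictions made above cannot simply be dropped.
\begin{enumerate}
\item Without a link between the $G_k$, no nonsummable error sequence is tolerated. Given one, choose $k_1<k_2<\cdots$ with $\sum_{k_m\le k<k_{m+1}}\norm{e_k}\ge m$, and let $x_{k+1}=G_kx_k+e_k$. Take $G_{k_m}=0$, and for the other $k$ take a linear isometry with $\norm{G_kx_k+e_k}=\norm{x_k}+\norm{e_k}$. Every translated basic method is eventually $0$, while $\norm{x_{k_{m+1}}}\ge m$.
\item Cancellation due to orthogonality does not suffice, which explains the condition $\sum_s\norm{v_s}<\infty$. Let $G_k\equiv S$ on $\ell^2(\ZZ)$, $x_0=0$, and $e_k=\one_{\{k\}}/(k+1)$. The exact orbits converge weakly to $0$, but $\norm{x_k}=\sum_{j=1}^k1/j$.
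\end{enumerate}
\end{remark}

\section{Convergence of Krasnosel'ski\v{\i}-Mann Iterations with Nonsummable Errors}\label{sec:KM}

\subsection{Inexact non-stationary iterations}

\begin{theorem}\label{thm:KM}
Let $\alpha\in\left]0,1\right]$, let $T:\HH\to\HH$ be $\alpha$-averaged with $\Fix T\ne\varnothing$, and let $T_k:\HH\to\HH$ and $\lambda_k>0$. Let $x_0\in\HH$ and
\[
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_kx_k+a_k+e_k,
\]
where $\sum_k\norm{a_k}<\infty$ and $\sum_k\lambda_k\norm{T_kx_k-Tx_k}<\infty$. Set $G_k:=(1-\lambda_k)\Id+\lambda_kT$.
\begin{enumerate}
\item\label{k:i} Suppose that $\sum_k\lambda_k=\infty$, that $\bar\lambda:=\sup_k\lambda_k<1/\alpha$, and that $(e_k)$ is admissible for $(\lambda_k/\bar\lambda)$. Then $(x_k)_{k\in\NN}$ converges weakly to a point of $\Fix T$. The convergence is strong if the translated basic methods converge strongly.
\item\label{k:ii} Suppose that $\lambda_k\equiv1/\alpha$ and $(e_k)\in\Ene$. Then $(x_k)_{k\in\NN}$ is bounded, and it converges weakly (resp.\ strongly) if the translated basic methods do.
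\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:main} with $F_k=(1-\lambda_k)\Id+\lambda_kT_k$.

\ref{k:i}: The operator $\Id-T$ is $\frac1{2\alpha}$-cocoercive. So (A2) holds with $V_k=\bar\lambda(\Id-T)$, $\gamma_k=\lambda_k/\bar\lambda$, and $\beta_k\equiv1/(2\alpha\bar\lambda)>1/2$. By Fact~\ref{fact:KM}, the weak limits $\xi(i)$ exist and lie in the closed set $\Fix T$. Hence $\bar\xi\in\Fix T$.

\ref{k:ii}: Here (A1) holds.
\end{proof}

For these relaxations, \cite[Theorem~4.7]{Ou} is the case $e_k\equiv0$. Since our hypotheses on $(e_k)$ do not involve $T$, random errors have an exceptional null set that is independent of the operator, as in the Wiener-Wintner theorem \cite{WW}.

\begin{corollary}\label{cor:random}
Let $(U_k)_{k\in\NN}$ be independent, centered, uniformly bounded random vectors in a finite-dimensional subspace of $\HH$, and let $\lambda\in\left]0,1\right[$. Assume one of the following.
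\begin{enumerate}
\item\label{r:i} $\lambda_k\equiv\lambda$ and $e_k=(k+1)^{-p}U_k$, where $p>7/12$.
\item\label{r:ii} $\lambda_k=\lambda(k+1)^{-a}$ and $e_k=\lambda_kU_k$, where $7/13<a<1$.
\end{enumerate}
Then there is an event of probability one on which, for every nonexpansive $T$ with $\Fix T\ne\varnothing$ and every $x_0$, the sequence \eqref{eq:KM} converges weakly to a point of $\Fix T$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:KM}\ref{k:i}, we only need $(e_k)$ to be almost surely admissible. In case \ref{r:i}, apply Lemma~\ref{lem:random} to each coordinate. In case \ref{r:ii}, $\gamma_k=(k+1)^{-a}$ and $t_k\lesssim k^{1-a}$. Since $\sum_{k\in P_n}\gamma_k\le2$, for $n\ge1$ we get $\sum_{k\in P_n}\gamma_k^2\lesssim n^{-2p}$, where $p:=\frac{a}{2(1-a)}>\frac7{12}$. By Burkholder's inequality, Lemma~\ref{lem:random} applies to the coordinates of the independent vectors $E_n$. Doob's maximal inequality gives $\sum_n\mathbb{E}\,\omega_n^2<\infty$.
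\end{proof}

\begin{remark}
In case \ref{r:ii}, the pathwise argument of \cite[Example~2.7]{BrCo}, which is valid for all norms on $\RR^d$, requires $a>2/3$.
\end{remark}

\subsection{Optimality of the exponents}

In this subsection $\lambda_k\equiv\lambda\in\left]0,1\right]$, and
\[
p_\lambda:=7/12\ \text{ if }\lambda<1,\qquad p_1:=2/3.
\]
We fix $p\in\left]0,p_\lambda\right[$ and a real sequence $(\varepsilon_k)_{k\in\NN}$ such that
\begin{equation}\label{eq:signs}
|\varepsilon_k|=k^{-p}\ \text{ for }k\ge1,\quad\text{and}\quad(\mathrm L_{p'}),(\mathrm Q_{p'})\text{ hold for every }p'\in\left]0,p\right[.
\end{equation}
By Lemma~\ref{lem:random}, almost every choice of signs qualifies.

As in \cite{GL}, we prescribe an orbit and obtain the operator by extension. The orbit carries a copy of the future errors along a shift. Each entry of the copy is amplified by a factor $g$ before it meets the actual error and is attenuated afterwards, so its square gains a factor $(g+1)^2-g^2$. By $(\mathrm Q_{p'})$, amplification and attenuation almost cancel in the distance between any two iterates. A slowly contracting second component absorbs the remainder.

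\begin{proposition}\label{prop:lower}
For every $D>0$ there are a separable real Hilbert space $\mathcal K$, a unit vector $v\in\mathcal K$, and a nonexpansive $T:\mathcal K\to\mathcal K$ with $T0=0$ such that the sequence \eqref{eq:KM} with $x_0=0$ and $e_k=\varepsilon_kv$ satisfies $\sup_k\norm{x_k}>D$.
\end{proposition}

\begin{proof}
\emph{Step~1: parameters.} Fix $\delta>0$ with $\delta<\min\{p,\frac1{60},\frac25(p_\lambda-p)\}$. Let $N=2^\ell$ be large, and put $\sigma:=CN^{-p+\delta}$, where $C$ is a constant for $(\mathrm L_{p-\delta})$ and $(\mathrm Q_{p-\delta})$. Set
\[
\tau:=\begin{cases}1,&\lambda=1,\\\lceil N^{1/2+2\delta}\rceil,&\lambda<1,\end{cases}\qquad n:=\lceil N^{2/3}\tau^{1/3}\rceil,\qquad g:=\frac{N^{1-4\delta}}{n},
\]
and $k_0:=N+3n$, $k_1:=2N-3n$. For large $N$,
\begin{equation}\label{eq:par}
\tau\le n=o(N),\qquad\sqrt{n\tau}\le\frac{n^2}N,\qquad g\ge N^{4\delta},\qquad gN^{1-2p}\gtrsim N^{2(p_\lambda-p)-5\delta}\to\infty.
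\end{equation}
With $\mu:=(1-\lambda)/\lambda$, define
\begin{equation}\label{eq:def}
\mathcal D(w,w'):=\norm{w'}^2-\norm{w}^2+\mu\norm{w-w'}^2=\lambda\Big(\Big\|\frac{w'-(1-\lambda)w}{\lambda}\Big\|^2-\norm{w}^2\Big).
\end{equation}

\emph{Step~2: the first component.} Fix a smooth even function $\chi$ that is positive on $\left]-1,1\right[$ and zero elsewhere. Let $\psi$ be the sequence $(\chi(i/\tau))_{i\in\ZZ}$ normalized in $\ell^2(\ZZ)$. Then
\begin{equation}\label{eq:psi}
\norm{\nabla^a\psi}_\infty\lesssim\tau^{-a-1/2}\qquad(0\le a\le3).
\end{equation}
Put $\bar\varepsilon:=\varepsilon\one_{B_\ell}$. For $k_0\le k\le k_1$, define vectors of $\ell^2(\ZZ)$ by
\[
u_k:=\sum_{l\in\ZZ}\bar\varepsilon_lS^{k-1-l}\psi\qquad\text{and}\qquad h_k:=\sum_{l<k}\bar\varepsilon_lS^{k-1-l}\psi.
\]
Then $u_{k+1}=Su_k$ and $h_{k+1}=Sh_k+\varepsilon_k\psi$. Their coordinates satisfy
\begin{equation}\label{eq:coord}
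u_k(i)=(\psi*\bar\varepsilon)_{k-1-i},\qquad h_k(i)=0\ \ (i\le-\tau),\qquad h_k(i)=u_k(i)\ \ (i\ge\tau).
\end{equation}
Both vectors are supported in an interval of length $\lesssim N$. Lemma~\ref{lem:filter}\ref{filter:i}, with $W=B_\ell$ or $W=B_\ell\cap\left[0,k\right[$, gives
\begin{equation}\label{eq:smooth}
\norm{\nabla^au_k}_\infty+\norm{\nabla^ah_k}_\infty\lesssim\sigma\tau^{-a}\qquad(0\le a\le2).
\end{equation}
Let $\zeta_i:=\max\{1-i/n,0\}$. Define a weight $b$ by $b(i):=g$ for $|i|\le\tau$ and
\[
(\forall i\in\NN)\quad b(-\tau-i):=g\zeta_i,\qquad b(\tau+i):=\sqrt{g^2\zeta_i^2+2g+1}-1.
\]
With products taken coordinatewise, set
\[
w_k:=bu_k+h_k\qquad\text{and}\qquad w'_k:=w_{k+1}-\varepsilon_k\psi=b\,Su_k+Sh_k.
\]

\emph{Step~3: its defect.} For $j,k\in\left[k_0,k_1\right[$, let $\Delta w$ stand either for $w_j-w_k$, in which case $\vartheta:=\min\{1,|j-k|/\tau\}$, or for $w_k$, in which case $\vartheta:=1$. The same convention applies to the other sequences. We claim that
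\begin{equation}\label{eq:defect}
\mathcal D(\Delta w,\Delta w')\lesssim\sigma^2gN^{-4\delta}\vartheta^2.
\end{equation}
Comparing $w'_k(i+1)=b(i+1)u_k(i)+h_k(i)$ with $w_k(i)$ and using \eqref{eq:coord}, we find
\[
\norm{\Delta w'}^2-\norm{\Delta w}^2=g^2\sum_{i=0}^{n-1}(\zeta_i^2-\zeta_{i+1}^2)\big(\Delta u(-\tau-1-i)^2-\Delta u(\tau+i)^2\big).
\]
Here $\Delta u(i)=\phi_{k-1-i}$ with $\phi:=\tilde\psi*\bar\varepsilon$, where $\tilde\psi:=S^{k-j}\psi-\psi$ in the first case and $\tilde\psi:=\psi$ in the second. The weights $\zeta_i^2-\zeta_{i+1}^2$ are positive, decreasing, and at most $2/n$. Summation by parts gives
\begin{equation}\label{eq:abel}
\big|\norm{\Delta w'}^2-\norm{\Delta w}^2\big|\le\frac{2g^2}{n}\max_{1\le m\le n}\Big|\sum_{l=k+\tau}^{k+\tau+m-1}\phi_l^2-\sum_{l=k-\tau-m}^{k-\tau-1}\phi_l^2\Big|.
\end{equation}
The sequence $\tilde\psi$ has at most $4\tau$ nonzero terms, and \eqref{eq:psi} shows that $\norm{\tilde\psi}_1\norm{\nabla\tilde\psi}_1\lesssim\vartheta^2$ and $\norm{\tilde\psi}_2^2\lesssim\vartheta^2$. By Lemma~\ref{lem:filter}\ref{filter:ii}, each of the two sums in \eqref{eq:abel} equals $\sum_r\tilde\psi_r^2\sum_l\bar\varepsilon_{l-r}^{\,2}$ up to an error $\lesssim\sigma^2\vartheta^2\sqrt{n\tau}$.

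All indices $l-r$ occurring here are within $n+2\tau\le3n$ of $j$ or $k$. So they lie in $B_\ell$, and $\bar\varepsilon_{l-r}^{\,2}=(l-r)^{-2p}$. The two ranges of $l$ differ by a translation of at most $3n$. Hence the two main terms differ by $\lesssim\vartheta^2n^2N^{-2p-1}\lesssim\sigma^2\vartheta^2n^2/N$. By \eqref{eq:par}, the right side of \eqref{eq:abel} is
\[
\lesssim\sigma^2\vartheta^2g^2n/N=\sigma^2gN^{-4\delta}\vartheta^2.
\]
This proves \eqref{eq:defect} if $\lambda=1$.

If $\lambda<1$, we must also estimate $\pi_k:=w_k-w'_k$. We have
\[
\pi_k=b\nabla u_k+\nabla h_k\qquad\text{and}\qquad\pi_{k+1}-\pi_k=-b\nabla^2u_k-\nabla^2h_k+\varepsilon_k\nabla\psi.
\]
The sum of $(b+1)^2$ over an interval of length $\lesssim N$ is $\lesssim g^2n+gN\lesssim gN$. So \eqref{eq:psi} and \eqref{eq:smooth} give
\[
\norm{\pi_k}\lesssim\frac{\sigma\sqrt{gN}}{\tau}\qquad\text{and}\qquad\norm{\pi_{k+1}-\pi_k}\lesssim\frac\sigma\tau\Big(\frac{\sqrt{gN}}\tau+1\Big).
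\]
Therefore $\norm{\Delta\pi}^2\lesssim\sigma^2(gN/\tau^2+1)\vartheta^2\lesssim\sigma^2gN^{-4\delta}\vartheta^2$, and \eqref{eq:defect} follows.

\emph{Step~4: the second component.} Let $\mathcal L$ be the space of complex square-integrable functions on $[-1/\tau,1/\tau]$ with normalized Lebesgue measure, viewed as a real Hilbert space. Let $Z$ be multiplication by $(1-1/N)\exp(\mathrm{i}\theta)$. Since either $\mu=0$ or $\tau^2/N\to\infty$, for large $N$ we have
\[
(\forall z\in\mathcal L)\quad\mathcal D(z,Zz)\le\big((1-\tfrac1N)^2-1+\mu(\tfrac1N+\tfrac1\tau)^2\big)\norm{z}^2\le-\tfrac1N\norm{z}^2.
\]
Put $z_k:=\sqrt R\,Z^{k-k_0}1$, with $R>0$ to be chosen. As $(1-1/N)^{2N}\ge1/16$, we have $\norm{z_k}^2\ge R/16$ and, for $j\ne k$,
\[
\norm{z_j-z_k}^2\ge\frac R8\Big(1-\frac{\sin t}t\Big),\quad\text{where }t=\frac{|j-k|}\tau.
\]
Thus $\norm{\Delta z}^2\gtrsim R\vartheta^2$. Take $R:=C_2\sigma^2gN^{1-4\delta}$ with a large constant $C_2$. In $\mathcal K:=\ell^2(\ZZ)\oplus\mathcal L$, set
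\[
W_k:=(w_k,z_k),\qquad W'_k:=(w'_k,z_{k+1}),\qquad v:=(\psi,0).
\]
By \eqref{eq:defect}, $\mathcal D(\Delta W,\Delta W')\le0$ for both meanings of $\Delta$. In view of \eqref{eq:def}, the map
\[
0\mapsto0,\qquad W_k\mapsto\lambda^{-1}\big(W'_k-(1-\lambda)W_k\big)\quad(k_0\le k<k_1)
\]
is well defined and nonexpansive. Let $T$ be an extension given by Fact~\ref{fact:ext}. Then
\[
W_{k+1}=(1-\lambda)W_k+\lambda TW_k+\varepsilon_kv\qquad(k_0\le k<k_1).
\]

\emph{Step~5: growth.} The vector $w_{k_0}$ is supported in $[-\tau-n,3n+\tau]$, and its coordinates are $\lesssim g\sigma$. Hence
\[
\norm{W_{k_0}}^2\lesssim\sigma^2g^2n+R\lesssim gN^{1-2p-2\delta}.
\]
On the other hand, $(b(i)+1)^2\ge2g$ for $i\ge\tau$. For large $N$, \eqref{eq:coord} and Lemma~\ref{lem:filter}\ref{filter:ii} give
\[
\norm{W_{k_1}}^2\ge2g\sum_{k_0\le l<k_1-\tau}(\psi*\bar\varepsilon)_l^2\ge2g\Big(\frac N2(2N)^{-2p}-O\big(\sigma^2\sqrt{N\tau}\big)\Big)\gtrsim gN^{1-2p}.
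\]
Finally, the sequence started at $x_0=0$ satisfies $\norm{x_{k_1}-W_{k_1}}\le\norm{x_{k_0}-W_{k_0}}$. So
\[
\norm{x_{k_0}}+\norm{x_{k_1}}\ge\norm{W_{k_1}}-\norm{W_{k_0}}\gtrsim\sqrt{gN^{1-2p}},
\]
and the left side exceeds $2D$ for large $N$ by \eqref{eq:par}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\HH$ be infinite-dimensional and let $v\in\HH$ be a unit vector. Let $\lambda_k\equiv\lambda\in\left]0,1\right]$, let $0<p<p_\lambda$, and let $(\varepsilon_k)_{k\in\NN}$ satisfy \eqref{eq:signs}. Then there is a nonexpansive $T:\HH\to\HH$ with $\Fix T=\{0\}$ such that, for every $x_0\in\HH$:
\begin{enumerate}
\item\label{t:i} the sequence \eqref{eq:KM} with $e_k\equiv0$ converges strongly to $0$;
\item\label{t:ii} the sequence \eqref{eq:KM} with $e_k=\varepsilon_kv$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
For $m\ge1$, take $(\mathcal K_m,v_m,T_m)$ from Proposition~\ref{prop:lower} with $D=2^m$. The bound $2^m$ is exceeded after finitely many steps, so it is still exceeded if $T_m$ is multiplied by a number slightly less than $1$. We may thus assume that each $T_m$ is a strict contraction. On $\mathcal K:=\bigoplus_{m\ge1}\mathcal K_m$, define
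\[
T(y_m)_m:=\big(2^{-m/2}T_m(2^{m/2}y_m)\big)_m\qquad\text{and}\qquad\bar v:=(2^{-m/2}v_m)_m.
\]
Then $T$ is nonexpansive, $T0=0$, and $\norm{\bar v}=1$. Identify $\mathcal K$ isometrically with a closed subspace of $\HH$ so that $\bar v=v$, and extend $T$ by composing it with the projector onto $\mathcal K$.

In an exact orbit, the norm of each component, including the one in $\mathcal K^\perp$, decreases to $0$. Dominated convergence gives \ref{t:i}, and hence $\Fix T=\{0\}$. The $m$th component of the inexact orbit of $0$ exceeds $2^{m/2}$ in norm at some time. Every other inexact orbit stays within $\norm{x_0}$ of this one, which gives \ref{t:ii}.
\end{proof}

Lemma~\ref{lem:random} and Theorems~\ref{thm:KM} and \ref{thm:sharp} together locate the threshold for random signs.

\begin{corollary}
Let $\HH$ be infinite-dimensional, let $\norm{v}=1$, let $\lambda_k\equiv\lambda\in\left]0,1\right]$, and let $p>0$. Let $e_k=\pm k^{-p}v$ for $k\ge1$, with independent fair signs. Consider the statement: for every nonexpansive $T$ with a fixed point, \eqref{eq:KM} inherits the weak (resp.\ strong) convergence of its translated basic methods. This statement is almost surely true if $p>p_\lambda$ and almost surely false if $p<p_\lambda$.
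\end{corollary}

\begin{remark}
For $1/2<p<p_\lambda$, the operator in Theorem~\ref{thm:sharp} cannot be linear. Indeed, for a linear nonexpansive $G$, von Neumann's inequality and $(\mathrm L_{p'})$ with $1/2<p'<p$ give $\norm{\sum_{k\in B_\ell,\,k\le n}\varepsilon_kG^{n-k}v}\lesssim N^{1/2-p'}$, which is summable over $\ell$.
\end{remark}

\section{Convergence of Generalized Proximal Point Algorithms}\label{sec:GPPA}

In this section $A:\HH\to2^{\HH}$ is maximally monotone, $\zer A\ne\varnothing$, and $\J_{cA}:=(\Id+cA)^{-1}$. Given $x_0\in\HH$, we consider
\begin{equation}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k+a_k+e_k.
\end{equation}
The weak convergence theorems of \cite{Ro,EB} and \cite[Section~5]{Ou} require the total error to be summable.

\begin{theorem}\label{thm:GPPA}
Suppose that $0<\inf_kc_k\le\sup_kc_k<\infty$, that $\lambda_k>0$, $\sup_k\lambda_k<2$, and $\sum_k\lambda_k=\infty$, and that $\sum_k\norm{a_k}<\infty$. Set $h:=\sup_k\lambda_kc_k$, and let $(e_k)$ be admissible for $(\lambda_kc_k/h)$. Then $(x_k)_{k\in\NN}$ converges weakly to a zero of $A$. The convergence is strong if the translated basic methods converge strongly.
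\end{theorem}

\begin{proof}
Let $G_k:=(1-\lambda_k)\Id+\lambda_k\J_{c_kA}$, and set
\[
V_k:=\frac h{c_k}(\Id-\J_{c_kA}),\qquad\gamma_k:=\frac{\lambda_kc_k}h,\qquad\beta_k:=\frac{c_k}h.
\]
Then $x-\beta_kV_kx=\J_{c_kA}x$ and $V_kx\in hA(\J_{c_kA}x)$, so (A2) holds. Since $\zer A$ is closed and the assumptions on $(\lambda_k)$ and $(c_k)$ are invariant under shifts, Theorem~\ref{thm:main} reduces the proof to the weak convergence of every exact sequence $y_{k+1}=G_ky_k$ to a zero of $A$.

This follows along standard lines. By \cite[Lemma~5.1]{Ou}, $(y_k)$ is Fej\'er monotone with respect to $\zer A$, and $\sum_k\lambda_k(2-\lambda_k)\norm{y_k-\J_{c_kA}y_k}^2<\infty$. The resolvent identity gives
\[
(\forall y\in\HH)(\forall c,c'>0)\quad\norm{y-\J_{c'A}y}\le(1+|1-c'/c|)\,\norm{y-\J_{cA}y}.
\]
So $s_k:=\norm{y_k-\J_Ay_k}$ is comparable to $\norm{y_k-\J_{c_kA}y_k}$. As $\Id-\J_A$ is nonexpansive, $|s_{k+1}-s_k|\lesssim\lambda_ks_k$, and therefore $\sum_k|s_{k+1}^2-s_k^2|\lesssim\sum_k\lambda_ks_k^2<\infty$. Thus $(s_k)$ converges, and its limit is $0$ because $\sum_k\lambda_k=\infty$. By the demiclosedness principle, all weak cluster points of $(y_k)$ lie in $\zer A$. Now apply \cite[Theorem~5.5]{BC}.
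\end{proof}

\begin{remark}
Every nonexpansive $T:\HH\to\HH$ equals $2\J_{cA}-\Id$ for some maximally monotone $A$. With constant coefficients $\lambda\in\left]0,2\right[$ and $c$, and with $a_k\equiv0$, \eqref{eq:GPPA} is then \eqref{eq:KM} with relaxation $\lambda/2$. By Theorem~\ref{thm:sharp}, the exponent $7/12$ is optimal here as well, in particular for the classical proximal point algorithm.
\end{remark}

\section{Conclusion and Future Work}\label{sec:end}

Iterations built from a single nonexpansive or monotone operator remain stable under nonsummable errors with enough cancellation. Under square-root cancellation, the critical decay is $k^{-7/12}$ for Krasnosel'ski\v{\i}-Mann and proximal iterations with constant coefficients, and $k^{-2/3}$ for the Banach-Picard iteration.

Several questions are not settled here. We have not decided the endpoint $p=p_\lambda$, nor whether (E1), (E3), and the exponent $7/13$ are optimal. Our counterexamples use infinitely many dimensions, so the thresholds in a fixed finite dimension may be smaller. Finally, \cite[Theorem~4.7]{Ou} also allows nonconstant relaxations with $\sup_k\lambda_k=1/\alpha$, and Theorem~\ref{thm:KM} does not extend it in that case.

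\begin{thebibliography}{99}
\small
\bibitem{AP} F.~\'Alvarez and J.~Peypouquet. Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces. \emph{Nonlinear Anal.}, 73:3018--3033, 2010.
\bibitem{BRZ} C.~Bargetz, S.~Reich, and R.~Zalas. Convergence properties of dynamic string averaging projection methods in the presence of perturbations. arXiv:1703.07803, 2017.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem{BrCo} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. arXiv:2208.04193, 2022.
\bibitem{BCP} M.~Bravo, R.~Cominetti, and M.~Pavez-Sign\'e. Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces. arXiv:1705.09340, 2017.
\bibitem{BB} H.~Br\'ezis and F.~E. Browder. Nonlinear ergodic theorems. \emph{Bull. Amer. Math. Soc.}, 82:959--961, 1976.
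\bibitem{BL} H.~Br\'ezis and P.-L. Lions. Produits infinis de r\'esolvantes. \emph{Israel J. Math.}, 29:329--345, 1978.
\bibitem{Bu} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.
\bibitem{CCP} D.~Cortild, C.~Cartis, and J.~Peypouquet. Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581, 2026.
\bibitem{CP} D.~Cortild and J.~Peypouquet. Krasnoselskii-Mann iterations: inertia, perturbations and approximation. \emph{J. Optim. Theory Appl.}, 2025. arXiv:2401.16870.
\bibitem{Dav} H.~Davenport. On some infinite series involving arithmetical functions (II). \emph{Quart. J. Math.}, 8:313--320, 1937.
\bibitem{DR} B.~Djafari Rouhani. Asymptotic behaviour of almost nonexpansive sequences in a Hilbert space. \emph{J. Math. Anal. Appl.}, 151:226--235, 1990.
\bibitem{EB} J.~Eckstein and D.~P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55:293--318, 1992.
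\bibitem{GL} A.~Genel and J.~Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.
\bibitem{KC} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{LMT} B.~K. Le, B.~S. Mordukhovich, and M.~A. Th\'era. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.
\bibitem{Lem} B.~Lemaire. Stability of the iteration method for non expansive mappings. \emph{Serdica Math. J.}, 22:331--340, 1996.
\bibitem{LFP} J.~Liang, J.~Fadili, and G.~Peyr\'e. Convergence rates with inexact non-expansive operators. \emph{Math. Program.}, 159:403--434, 2016.
\bibitem{MK} I.~Miyadera and K.~Kobayasi. On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces. \emph{Nonlinear Anal.}, 6:349--365, 1982.
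\bibitem{Ou} H.~Ouyang. On the stability of Krasnosel'ski\v{\i}-Mann iterations. arXiv:2203.04527, 2022.
\bibitem{Ro} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.
\bibitem{Ru} W.~Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.}, 10:855--859, 1959.
\bibitem{SZ} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91:245--301, 1954.
\bibitem{Val} F.~A. Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.}, 67:83--93, 1945.
\bibitem{WW} N.~Wiener and A.~Wintner. Harmonic analysis and ergodic theory. \emph{Amer. J. Math.}, 63:415--426, 1941.
\end{thebibliography}

\end{document}
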